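# FIXED POINT SETS OF NON-SELF CONTINUOUS PSEUDOCONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a separable Hilbert space $H$. The fixed point set of a continuous pseudocontractive mapping $T:C\to H$ need not be convex, and we determine what it can be. If $C$ lies in no hyperplane, a nonconvex set occurs if and only if it is the zero set of a nonnegative continuous concave function on a closed convex subset of an exposed face of $C$. We deduce geometric criteria for Lipschitzian mappings and for $\sigma$-compact sets. We also consider the $L$-Lipschitzian pseudocontractive mappings on $C$, for a fixed $L>1$. A Borel measurable method converging weakly to a fixed point, whenever there is one, exists if and only if all exposed faces of $C$ are boundedly compact. When they are not, every nonempty complete separable metric space is homeomorphic to the fixed point set of such a mapping.

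**Keywords.** Borel selection; Extremal set; Fixed point set; Non-self pseudocontractive mapping; Resolvent.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to H$ is *pseudocontractive* [3] if $I-T$ is monotone. We write $Fix(T)$ for its fixed point set. Iterative methods of viscosity and steepest descent type select a point of $Fix(T)$ through a variational inequality, and they rely on the convexity of this set.

Convexity is classical for nonexpansive mappings. In 2008, Zhou gave proofs for strictly pseudocontractive non-self mappings [13] and for continuous pseudocontractive self-mappings [14].

In 2011, Zegeye [12] studied a continuous pseudocontractive mapping $T$ through its resolvent $T_r:H\to C$, $r>0$. Here $z=T_rx$ is the point of $C$ such that
$$\langle z-x+r(z-Tz),\,y-z\rangle\ge 0\quad\text{for all } y\in C. \tag{1.1}$$

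In 2022, Jung [5] used $T_r$ in an algorithm for split variational inclusions coupled with a fixed point problem. His Lemma 2.4, attributed there to [12], asserts for every continuous pseudocontractive $T:C\to H$ that
$$Fix(T_r)=Fix(T)\quad\text{and}\quad Fix(T)\text{ is closed and convex}. \tag{1.2}$$
This is true for self-mappings, as one sees by putting $z=x$ and $y=Tx$ in (1.1). In particular it is true for $C=H$, the case used in the convergence theorem of [5].

For non-self mappings both assertions can fail, even when fixed points exist. Consider
$$C=[-1,1]\times[0,1],\qquad T(u,s)=(u-2su,\ u^2-1). \tag{1.3}$$
For $x=(u,s)$ and $x'=(u',s')$ in $C$,
$$\langle (I-T)x-(I-T)x',x-x'\rangle=(s+s')(u-u')^2+(s-s')^2\ge0 .$$
Yet $Fix(T)=\{(-1,0),(1,0)\}$, while $T_r$ fixes the whole segment between these points.

This leads to the question: *which sets are the fixed point sets of continuous pseudocontractive mappings $T:C\to H$, and when can a fixed point still be found by iteration?*

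In this paper, we treat the question in separable Hilbert spaces. For $C$ lying in no hyperplane, Theorem 3.2 describes all pairs $(Fix(T),Fix(T_r))$ with $Fix(T_r)\neq\emptyset$. The remaining domains are handled in Remark 3.7. Theorem 3.3 makes the description geometric for Lipschitzian mappings and for $\sigma$-compact sets, hence for all sets in finite dimensions. Theorem 3.5 identifies the domains on which some Borel measurable method finds fixed points of Lipschitzian mappings. A half-ball of $\ell^2$ is not among them. We know of no earlier description of these fixed point sets beyond the cases in which they are convex.

## 2. Preliminaries

From now on, $H$ is separable. For a continuous pseudocontractive $T:C\to H$, put $M=I-T$ and
$$Sol(T)=\{x\in C:\langle Mx,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$
By (1.1), $Fix(T)\subset Sol(T)=Fix(T_r)$ for all $r>0$.

We use the following terms.

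(i) An *exposed face* of $C$ is a nonempty set $C\cap P$, where $P$ is a hyperplane having $C$ on one side. Hyperplanes are closed, and $C\subset P$ is allowed.

(ii) A closed set is *boundedly compact* if its bounded closed subsets are compact.

(iii) A subset $F$ of a convex set $S$ is *extremal* in $S$ if
$$x-p+t(y-p)\neq0\quad\text{for all } x\in S\setminus F,\ p\in F,\ y\in S,\ t\ge0 .$$
Equivalently, $F$ contains every segment of $S$ whose relative interior it meets. In finite dimensions, this says that $F$ is a union of faces of $S$.

(iv) $F$ is *uniformly extremal* in $S$ if, for each $x\in S\setminus F$,
$$\delta(x):=\inf\{\|x-p+t(y-p)\|:\ p\in F,\ y\in S,\ t\ge0\}>0 .$$

For a sequence $z\in\mathbb N^{\mathbb N}$ of positive integers, $z|m$ is its initial segment of length $m$. The length of a finite sequence $\sigma$ is $|\sigma|$, and $\sigma j$ is $\sigma$ followed by $j$.

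Four known facts will be used.

**Lemma 2.1** ([10, Theorem 3], [1, Chapter 23]). *Let $T:C\to H$ be continuous and pseudocontractive, and let $N_C$ be the normal cone operator of $C$. Then $M+N_C$ is maximal monotone, with resolvents $T_r$ and zero set $Sol(T)$. In particular, $T_r$ is nonexpansive and $Sol(T)$ is closed and convex. If $Sol(T)\ne\emptyset$, then $T_r0$ converges strongly to a point of $Sol(T)$ as $r\to\infty$.*

**Lemma 2.2** (cf. [4, Section 2.3]). *We have $\langle Mx,y-x\rangle=0$ for all $x,y\in Sol(T)$. If $Fix(T)\neq Sol(T)$, then $Sol(T)$ lies in an exposed face of $C$.*

*Proof.* The numbers $\langle Mx,y-x\rangle$ and $\langle My,x-y\rangle$ are nonnegative, and their sum is nonpositive by monotonicity. If $x\in Sol(T)$ and $Mx\ne0$, then $\{y:\langle Mx,y-x\rangle=0\}$ is a supporting hyperplane of $C$ containing $Sol(T)$. □

**Lemma 2.3** (cf. [2]). *If $C$ lies in no hyperplane, then some $c\in C$ belongs to no exposed face.*

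*Proof.* Let $\{c_k\}$ be dense in $C$. Put $c=\sum\lambda_kc_k$, where $\lambda_k>0$, $\sum\lambda_k=1$ and $\sum\lambda_k\|c_k\|<\infty$. A supporting hyperplane through $c$ would contain every $c_k$, and hence $C$. □

**Lemma 2.4** ([7, Theorems 4.17, 18.18 and 27.1]).

(i) *Every Polish space is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$.*

(ii) (Arsenin–Kunugui) *Let $Y,Z$ be Polish spaces, and let $E\subset Y\times Z$ be Borel with all sections $E_y$ $\sigma$-compact. Then $\{y:E_y\ne\emptyset\}$ is Borel, and there is a Borel mapping $f$ on this set with $f(y)\in E_y$.*

(iii) *Let $\Sigma$ be the set of nonempty finite sequences of positive integers. For $\tau\subset\Sigma$, put $[\tau]=\{z\in\mathbb N^{\mathbb N}: z|m\in\tau\text{ for all }m\ge1\}$. Then $\{\tau:[\tau]\neq\emptyset\}$ is not Borel in the product space $2^\Sigma$.*

## 3. Fixed Point Sets

The standing assumptions of this section are:

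- $H\neq\{0\}$ is a separable real Hilbert space;
- $C\subset H$ is nonempty, closed and convex.

We begin with a construction. Let $S$ be a nonempty closed convex subset of an exposed face of $C$. Choose a unit vector $e$ and $\alpha\in\mathbb R$ such that $s(x):=\langle x,e\rangle-\alpha$ is nonnegative on $C$ and zero on $S$. For a continuous concave function $g:S\to[0,\infty)$ and $x\in C$, define
$$\begin{cases} p(x)=\operatorname*{argmin}_{z\in S}\left\{\tfrac12\|z-x\|^2-s(x)g(z)\right\},\\[2pt] T^gx=p(x)-g(p(x))\,e.\end{cases} \tag{3.1}$$
The minimizer exists and is unique, since it is a proximal point in the sense of Moreau [8]. The formula is suggested by Rockafellar's monotone operator of a saddle function [11], applied to the Moreau envelope with the weight of $g$ as second variable.

**Proposition 3.1.** *The mapping $T^g:C\to H$ is continuous and pseudocontractive, with*
$$Sol(T^g)=S\quad\text{and}\quad Fix(T^g)=g^{-1}(0).$$
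*If $g$ is $l$-Lipschitzian, then $T^g$ is $(1+l)^2$-Lipschitzian. If such functions $g_j$ converge to $g$ uniformly on $S$, then $T^{g_j}\to T^g$ pointwise.*

*Proof.* The point $p=p(x)$ satisfies
$$\langle x-p,z-p\rangle+s(x)(g(z)-g(p))\le0\quad\text{for all } z\in S. \tag{3.2}$$
For $x,x'\in C$, put $p'=p(x')$, $\Delta x=x-x'$, $\Delta p=p-p'$ and $\Delta g=g(p)-g(p')$. Adding (3.2) for $x$ with $z=p'$ to (3.2) for $x'$ with $z=p$ gives
$$\|\Delta p\|^2\le\langle\Delta x,\Delta p\rangle+\langle\Delta x,e\rangle\,\Delta g . \tag{3.3}$$

**Step 1.** We show that $T^g$ is pseudocontractive and identify the two sets.

With $M=I-T^g$, inequality (3.3) yields
$$\langle Mx-Mx',\Delta x\rangle=\|\Delta x\|^2-\langle\Delta p,\Delta x\rangle+\langle\Delta x,e\rangle\Delta g\ \ge\ \|\Delta x-\Delta p\|^2 . \tag{3.4}$$
So $M$ is monotone. If $x'\in S$, then $p'=x'$ and $Mx'=g(x')e$. Hence $\langle Mx',y-x'\rangle=g(x')s(y)\ge0$ for $y\in C$, and $S\subset Sol(T^g)$.

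If $x\in Sol(T^g)$ and $x'\in S$, the left side of (3.4) is nonpositive, and therefore $x=p(x)\in S$. Thus $Sol(T^g)=S$. Since $Mx=g(x)e$ on this set, $Fix(T^g)=g^{-1}(0)$.

**Step 2.** We prove the continuity assertions.

By (3.3),
$$\|\Delta p\|^2\le\|\Delta x\|\,(\|\Delta p\|+|\Delta g|). \tag{3.5}$$
The function $g$ is nonnegative and has a continuous affine majorant. So, for fixed $x'$, there is a constant $\kappa$ with $|\Delta g|\le\kappa(1+\|\Delta p\|)$. Then (3.5) shows that $p(x)\to p(x')$ as $x\to x'$, and $T^g$ is continuous.

If $g$ is $l$-Lipschitzian, (3.5) gives $\|\Delta p\|\le(1+l)\|\Delta x\|$, so $T^g$ is $(1+l)^2$-Lipschitzian.

Finally, let $p_j(x)$ correspond to $g_j$. Adding the inequalities (3.2) for $g$ and $g_j$, we obtain
$$\|p_j(x)-p(x)\|^2\le2s(x)\sup_S|g_j-g|.$$
Hence $T^{g_j}x\to T^gx$. □

Our first main result says that, when $C$ lies in no hyperplane, this construction accounts for every failure of (1.2).

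**Theorem 3.2.** *Suppose that $C$ lies in no hyperplane. Let $F\subset S\subset C$ with $S\ne\emptyset$, and let $r>0$. There is a continuous pseudocontractive $T:C\to H$ with $Fix(T)=F$ and $Fix(T_r)=S$ if and only if $S$ is closed and convex and one of the following holds:*

(A) $F=S$;

(B) *$S$ lies in an exposed face of $C$, and $F=g^{-1}(0)$ for a continuous concave function $g:S\to[0,\infty)$.*

*The equivalence remains true when both $T$ and $g$ are required to be Lipschitzian. In that case, $T$ can be chosen $L$-Lipschitzian for any given $L>1$.*

*Proof.* **Step 1.** We prove sufficiency.

In case (A), take the metric projection $T=P_S$. Testing with $y=P_Sx$ shows that $Sol(T)=S$. In case (B), take $T=T^g$. If $g$ is Lipschitzian, replace it by $\varepsilon g$ with $\varepsilon>0$ small to obtain the constant $L$.

For necessity, let $F=Fix(T)$ and $S=Sol(T)$, and assume $F\ne S$. By Lemmas 2.1 and 2.2, $S$ is a closed convex subset of an exposed face. Take $c$ from Lemma 2.3 and define
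$$g(x)=\langle Mx,c-x\rangle,\qquad x\in S .$$
This function is continuous and nonnegative. For a fixed $x_0\in S$, Lemma 2.2 gives $g(x)=\langle Mx,c-x_0\rangle$. Hence $g$ is Lipschitzian if $T$ is.

**Step 2.** We show that $g^{-1}(0)=F$.

Clearly $g=0$ on $F$. If $g(x)=0$ and $Mx\ne0$, then $c$ lies in the exposed face $\{y\in C:\langle Mx,y-x\rangle=0\}$, contrary to its choice.

**Step 3.** We show that $g$ is concave.

Let $x=\lambda x_1+(1-\lambda)x_2$ with $x_1,x_2\in S$ and $\lambda\in[0,1]$. Put $y_t=(1-t)x+tc$ for $t\in(0,1]$. By monotonicity and Lemma 2.2, for $i=1,2$,
$$\langle My_t,y_t-x_i\rangle\ge\langle Mx_i,y_t-x_i\rangle=(1-t)\langle Mx_i,x-x_i\rangle+t\,g(x_i)=t\,g(x_i).$$
Taking the convex combination and dividing by $t$, we get
$$\langle My_t,c-x\rangle\ge\lambda g(x_1)+(1-\lambda)g(x_2).$$
As $t\to0$, the left side tends to $g(x)$. □

We next remove the function $g$ from the description. Every nonempty closed convex subset of $C$ is a fixed point set, so only nonconvex sets need attention.

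**Theorem 3.3.** *Suppose that $C$ lies in no hyperplane. Let $F\subset C$ be closed and not convex, and let $S=\overline{\operatorname{conv}}\,F$.*

(i) *$F$ is the fixed point set of a Lipschitzian pseudocontractive mapping $C\to H$ if and only if $F$ lies in an exposed face of $C$ and is uniformly extremal in $S$.*

(ii) *If $F$ is the fixed point set of a continuous pseudocontractive mapping $C\to H$, then $F$ lies in an exposed face of $C$ and is extremal in $S$. The converse holds when $F$ is $\sigma$-compact, in particular when $\dim H<\infty$.*

*Proof.* **Step 1.** We prove necessity in (i) and (ii).

Since $F$ is not convex, case (B) of Theorem 3.2 applies to the pair $(F,Sol(T))$. Restrict its function $g$ to $S\subset Sol(T)$. Let $x\in S\setminus F$, $p\in F$, $y\in S$ and $t\ge0$, and put $z=(x+ty)/(1+t)$. Then
$$g(z)\ge\frac{g(x)}{1+t}>0=g(p),\qquad z-p=\frac{x-p+t(y-p)}{1+t}.$$
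So $z\ne p$, and $F$ is extremal. If $g$ is $l$-Lipschitzian, the same relations give $\delta(x)\ge g(x)/l$.

For the converses, by Theorem 3.2 it suffices to construct $g$ on $S$.

**Step 2.** We prove sufficiency in (i).

Fix $x\in S\setminus F$. For $p\in F$, let $K_p$ be the closure of the convex cone $\{t(y-p):y\in S,\ t\ge0\}$. The distance from $p-x$ to $K_p$ is at least $\delta(x)$. Normalizing $(I-P_{K_p})(p-x)$ gives a unit vector $n_p$ with
$$\langle n_p,p-y\rangle\ge0\ \text{ for } y\in S,\qquad\langle n_p,p-x\rangle\ge\delta(x).$$
The function $g_x(y)=\inf_{p\in F}\langle n_p,p-y\rangle$ is concave and $1$-Lipschitzian on $S$. Moreover, $0\le g_x\le\operatorname{dist}(\cdot,F)$ and $g_x(x)>0$.

By separability, countably many of the relatively open sets $\{g_{x_k}>0\}$ cover $S\setminus F$. We take $g=\sum_{k\ge1}2^{-k}g_{x_k}$.

**Step 3.** Let $F$ be extremal, let $B\subset S\setminus F$ be nonempty, bounded, closed and convex, and let $p\in F$ and $\varepsilon\in(0,1)$. We find a continuous affine function $a$ with
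$$a\ge0\text{ on }S,\qquad a\ge1\text{ on }B,\qquad a(p)<\varepsilon .$$

Let $E$ be the closed convex hull of $(S\times\{0\})\cup(B\times\{1\})$ in $H\times\mathbb R$. Suppose that $(p,\varepsilon)\in E$. Then $\lambda_jb_j+(1-\lambda_j)y_j\to p$ for some $b_j\in B$, $y_j\in S$ and $\lambda_j\to\varepsilon$. Both $\{b_j\}$ and $\{y_j\}$ are bounded. Passing to weak limits gives $p=\varepsilon b+(1-\varepsilon)y$ with $b\in B$ and $y\in S$, which contradicts extremality.

Hence there are $u\in H$ and $\beta,\gamma\in\mathbb R$ such that
$$\langle u,y\rangle+\gamma t\le\beta<\langle u,p\rangle+\gamma\varepsilon\quad\text{for all }(y,t)\in E.$$
Since $(p,0)\in E$, we have $\gamma>0$. Take $a(y)=(\beta-\langle u,y\rangle)/\gamma$.

**Step 4.** We prove sufficiency in (ii).

Write $F$ as an increasing union of nonempty compact sets $F_n$. Choose nonempty sets $B_1,B_2,\ldots\subset S\setminus F$, each the intersection of $S$ with a closed ball, whose interiors in $S$ cover $S\setminus F$.

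For $p\in F_n$, a sum of $n$ functions from Step 3 is nonnegative on $S$, at least $1$ on $B_1\cup\dots\cup B_n$, and less than $1/n$ at $p$. By compactness, the minimum $g_n$ of finitely many such sums is less than $1/n$ on all of $F_n$. Put
$$g=\min\Big\{1,\ \inf_n\big(g_n+\tfrac1n\big)\Big\}.$$
This function is concave, nonnegative and upper semicontinuous on $S$. It vanishes on $F$, and so it is continuous at every point of $F$. On $B_m$ it equals $\min\{1,g_1+1,\dots,g_m+1/m\}$. Hence it is positive and continuous on $S\setminus F$. □

The next example shows that the conditions in (i) and (ii) differ, and that $\sigma$-compactness cannot be omitted from (ii).

**Example 3.4.** (a) Let $C=\mathbb R^2\times[0,\infty)$ and
$$F=\{(u,u^2,0):0\le u\le1\}\cup\{(-1,0,0)\}.$$
Every point of $F$ is an extreme point of its convex hull. For $x=(-\frac12,0,0)$, $p=0$, $y=(u,u^2,0)$ and $t=1/(2u)$, we have $\|x-p+t(y-p)\|=u/2$. So $\delta(x)=0$. Thus $F$ is the fixed point set of a continuous pseudocontractive mapping on $C$, but not of a Lipschitzian one.

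(b) Let $\dim H=\infty$ and $C=\{x:\langle x,e\rangle\ge0\}$ with $\|e\|=1$. Take an orthonormal family $\{h_\sigma,f_\sigma\}$ in $e^\perp$, indexed by all finite sequences $\sigma$ of positive integers. Put $t_m=2^{-m-1}$ and
$$y_\emptyset=0,\qquad y_{\sigma j}=y_\sigma+t_{|\sigma|}\big(h_\sigma+j^{-1}f_{\sigma j}\big),\qquad y_z=\lim_{m\to\infty}y_{z|m}\quad(z\in\mathbb N^{\mathbb N}).$$
Let $F$ consist of all points $y_\sigma\pm h_\sigma$ and $y_z$, and call $\sigma$ or $z$ the label of the point. The set $F$ has finite diameter $d$ and lies in the exposed face $e^\perp$. It is not convex, since it contains $\pm h_\emptyset$ but not $0$. Let $S=\overline{\operatorname{conv}}\,F$.

*$F$ is closed.* The $h_\sigma$-coordinate equals $\pm1$ at $y_\sigma\pm h_\sigma$ and lies in $[0,\frac12]$ elsewhere on $F$. So each point $y_\sigma\pm h_\sigma$ is at distance at least $\frac12$ from all other points of $F$. Also, $\|y_z-y_{z'}\|\ge t_m$ whenever $z|m\ne z'|m$. Hence the labels of a Cauchy sequence of points $y_z$ converge in $\mathbb N^{\mathbb N}$. Since $z\mapsto y_z$ is continuous, the limit of the sequence lies in $F$.

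*Every point of $F$ is extreme in $S$.* The inequality
$$\|x-(y_\sigma\pm h_\sigma)\|\le2d\,(1\mp\langle x,h_\sigma\rangle)$$
holds on $F$, and therefore on $S$. Its right side is affine and vanishes at $y_\sigma\pm h_\sigma$, so this point is extreme.

Next fix $z$, and for $m\ge1$ put $a_m(x)=1-\langle x,f_{z|m}\rangle/\langle y_z,f_{z|m}\rangle$. On $F$, this function equals $0$ if the label begins with $z|m$, and $1$ otherwise. Consequently,
$$|\langle x-y_z,w\rangle|\le d\,a_m(x)\quad\text{for } w\in\{h_\sigma,f_\sigma\},\ |\sigma|<m,$$
first on $F$ and then on $S$. If $y_z$ lies inside a segment of $S$, every $a_m$ vanishes at both endpoints, and so the endpoints equal $y_z$.

*$F$ is not the fixed point set of a continuous pseudocontractive mapping on $C$.* Otherwise, Theorem 3.2 gives a continuous concave $g\ge0$ on $S$ with zero set $F$. In particular, $g(0)>0$. Since $y_\sigma$ and $y_\sigma+h_\sigma$ belong to $S$, we have, with $m=|\sigma|$,
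$$\lim_{j\to\infty}g(y_{\sigma j})=g(y_\sigma+t_mh_\sigma)\ge(1-t_m)g(y_\sigma).$$
So we can choose $z$ term by term such that $g(y_{z|(m+1)})\ge(1-t_m)^2g(y_{z|m})$ for all $m\ge0$. Then $g(y_z)\ge g(0)\prod_m(1-t_m)^2>0$, although $y_z\in F$.

We turn to the approximation of fixed points. Fix $L>1$. Let $\mathcal P$ be the set of $L$-Lipschitzian pseudocontractive mappings $C\to H$, with the topology of pointwise convergence. Restriction to a countable dense set $D\subset C$ identifies $\mathcal P$ with a closed subset of $H^D$, so $\mathcal P$ is Polish.

The evaluation $(T,x)\mapsto Tx$ is continuous. Adding the inequalities (1.1) for $T,T'\in\mathcal P$ and using monotonicity, we obtain
$$\|T_rx-T'_rx\|\le r\|Tz-T'z\|,\qquad z=T_rx .$$
So $(T,x)\mapsto T_rx$ is continuous as well. Consequently, if an algorithm forms its $n$-th iterate from finitely many values of $T$ and of resolvents $T_{r_k}$ by Borel operations, that iterate is a Borel function of $T$. Condition (c) below therefore covers the scheme of [5], as well as the Mann, Ishikawa and Halpern iterations combined with $P_C$.

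**Theorem 3.5.** *For every $L>1$, the following are equivalent:*

(a) *every exposed face of $C$ is boundedly compact;*

(b) *there is a Borel mapping $X:\mathcal P\to H$ such that $X(T)\in Fix(T)$ whenever $Fix(T)\ne\emptyset$;*

(c) *there are Borel mappings $X_n:\mathcal P\to H$ such that $\{X_n(T)\}$ converges weakly to a fixed point of $T$ whenever $Fix(T)\neq\emptyset$;*

(d) *the set $\{T\in\mathcal P:Fix(T)\ne\emptyset\}$ is Borel.*

*If these conditions fail, then every nonempty Polish space is homeomorphic to $Fix(T)$ for some $T\in\mathcal P$.*

*Proof.* The set $\mathcal F=\{(T,x)\in\mathcal P\times C:Tx=x\}$ is closed in $\mathcal P\times H$. Clearly (b) implies (c).

**Step 1.** We show that (a) implies (b).

The set $\mathcal P_0$ on which the strong limit $q(T)=\lim_{k\to\infty}T_k0$ exists is Borel, and $q$ is Borel on it. By Lemma 2.1, if $Fix(T)\ne\emptyset$, then $T\in\mathcal P_0$ and $q(T)\in Sol(T)$.

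Let $\mathcal P_1=\{T\in\mathcal P_0:Tq(T)\ne q(T)\}$. For $T\in\mathcal P_1$, Lemma 2.2 shows that $Fix(T)$ is empty or is a closed subset of an exposed face. By (a), it is $\sigma$-compact. Lemma 2.4(ii), applied to $\mathcal F\cap(\mathcal P_1\times H)$, defines $X$ on the Borel set of those $T\in\mathcal P_1$ that have a fixed point. Put $X=q$ on $\mathcal P_0\setminus\mathcal P_1$, and $X=0$ elsewhere.

**Step 2.** We show that (c) implies (d).

A sequence converges weakly if and only if it is bounded and its coordinates in an orthonormal basis converge. So the set on which $\{X_n(T)\}$ converges weakly is Borel, and the weak limit $X(T)$ is Borel on it. By (c), $T$ has a fixed point exactly when it belongs to this set and $(T,X(T))\in\mathcal F$.

For the rest of the proof, suppose that an exposed face $K$ is not boundedly compact.

**Step 3.** We embed $\mathbb R^{\mathbb N}$ as a closed subset of the intersection of $K$ with a sphere.

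After a translation, $0\in K$ and $K$ contains a weakly null sequence with $\|y_j\|\ge\rho>0$. By convexity, we may assume $\|y_j\|=\rho$. Pass to a subsequence with $\sum_{i\ne j}|\langle y_i,y_j\rangle|\le\rho^2/2$. Then, for every absolutely summable real sequence $\{a_j\}$,
$$\Big\|\sum a_jy_j\Big\|^2\ge\frac{\rho^2}{2}\sum a_j^2 . \tag{3.6}$$
Relabel the vectors as $y_{m,k}$, with $m\ge1$ and $k\in\mathbb Z$. Put $\varphi_k(u)=\max\{1-|u-k|,0\}$ and
$$v(\xi)=\sum_{m\ge1}\sum_{k\in\mathbb Z}2^{-m}\varphi_k(\xi_m)\,y_{m,k},\qquad \xi\in\mathbb R^{\mathbb N}.$$
The coefficients are nonnegative with sum $1$, and one of them is at least $\frac14$. Hence $v(\xi)\in K$ and $R\le\|v(\xi)\|\le\rho$, where $R=\rho/6$. Thus
$$\Phi(\xi)=R\,v(\xi)/\|v(\xi)\|$$
maps $\mathbb R^{\mathbb N}$ continuously into $\{x\in K:\|x\|=R\}$.

By (3.6), the point $\Phi(\xi)$ determines its coefficients. Dividing them by their sum recovers the numbers $\varphi_k(\xi_m)$, and hence $\xi$. So $\Phi$ is injective.

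Suppose that $\Phi(\xi^j)$ converges. Along a subsequence, $v(\xi^j)$ converges. By (3.6), for each $m$ the vectors $(\varphi_k(\xi^j_m))_k$ then converge in $\ell^2(\mathbb Z)$. They have norm at least $\frac12$ and are supported within distance $1$ of $\xi_m^j$, so $\{\xi^j_m\}_j$ is bounded along this subsequence. Therefore $\{\xi^j\}$ has a convergent subsequence, and $\Phi$ is a closed embedding.

**Step 4.** We realize every nonempty Polish space.

Let $S=\{x\in K:\|x\|\le R\}$. For a nonempty closed set $E\subset\mathbb R^{\mathbb N}$, put
$$g_E(x)=\inf_{\xi\in E}\big(R^2-\langle x,\Phi(\xi)\rangle\big),\qquad x\in S.$$
This function is concave and $R$-Lipschitzian, it vanishes on $\Phi(E)$, and
$$\tfrac12\operatorname{dist}(x,\Phi(E))^2\le g_E(x)\le2R^2 .$$
So its zero set is $\Phi(E)$. Choose $\varepsilon>0$ with $(1+2R\varepsilon)^2\le L$. By Proposition 3.1, $T^{\varepsilon g_E}\in\mathcal P$ has fixed point set $\Phi(E)$. Lemma 2.4(i) now gives the last assertion of the theorem.

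**Step 5.** We show that (d) fails.

For $\sigma\in\Sigma$, let $E_\sigma$ be the set of $z\in\mathbb N^{\mathbb N}$ that do not begin with $\sigma$. It is nonempty and closed in $\mathbb R^{\mathbb N}$. Choose $c_\sigma>0$ with $\sum_{\sigma\in\Sigma}c_\sigma=1$. For $\tau\subset\Sigma$, put
$$g^\tau=\varepsilon\Big(g_{\mathbb N^{\mathbb N}}+\sum_{\sigma\in\Sigma\setminus\tau}c_\sigma\,g_{E_\sigma}\Big).$$
This function is nonnegative, concave and $2R\varepsilon$-Lipschitzian, with zero set $\Phi([\tau])$. It depends continuously on $\tau\in2^\Sigma$ in the uniform norm.

By Proposition 3.1, $\tau\mapsto T^{g^\tau}$ is a continuous mapping into $\mathcal P$, and $T^{g^\tau}$ has a fixed point exactly when $[\tau]\ne\emptyset$. By Lemma 2.4(iii), the set in (d) is not Borel. Thus (d) implies (a). □

Finally, we obtain the exact class of domains on which (1.2) is valid for all mappings that have a fixed point.

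**Corollary 3.6.** *The following are equivalent:*

(a) *every exposed face of $C$ is a single point;*

(b) *$Fix(T_r)=Fix(T)$ for every continuous pseudocontractive $T:C\to H$ with $Fix(T)\neq\emptyset$;*

(c) *$Fix(T)$ is convex for every continuous pseudocontractive $T:C\to H$.*

*Proof.* By Lemma 2.2, (a) implies (b). By Lemma 2.1, (b) implies (c). If an exposed face contains a segment $S=[u,v]$ with $u\neq v$, then $g(z)=\langle z-u,v-z\rangle$ gives $Fix(T^g)=\{u,v\}$. So (c) implies (a). □

**Remark 3.7.** 1) The domains excluded from Theorems 3.2 and 3.3 are easy to treat. Suppose that $C$ lies in a hyperplane with unit normal $e$. Let $S\subset C$ be closed and convex, and let $F\subset S$ be nonempty and closed. Then
$$Tx=P_Sx-\operatorname{dist}(x,F)\,e$$
is Lipschitzian and pseudocontractive on $C$, with $Fix(T)=F$ and $Fix(T_r)=S$. For $F=\emptyset$, use $Tx=P_Sx-e$.

2) Our results relate to earlier work as follows.

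- (a) The convexity theorems in [13, 14] assume strict pseudocontractivity or $T(C)\subset C$. Without these assumptions, convexity can fail for every Lipschitz constant $L>1$, although it holds for $L=1$.
- (b) The convergence theorem of [5] does not extend to the non-self mappings of its Lemma 2.4. For (1.3), with both monotone operators equal to zero, the scheme of [5, Corollary 3.2] satisfies $\|x_{n+1}\|\le(1-(1-\beta_n)\alpha_n)\|x_n\|$. It converges to $0$, which is not a fixed point. On a half-ball of $\ell^2$, Theorem 3.5 excludes every Borel measurable replacement.
- (c) The link between extremal sets and maxima of convex functions is classical; see, e.g., [9]. We claim no novelty for the existence of $g$ in Steps 3 and 4 of Theorem 3.3 when $S$ is compact.

3) Theorem 3.5(b) asserts measurability, not efficiency. Already on boxes, deciding whether a quadratic pseudocontractive mapping has a fixed point is NP-hard. Indeed, for $a\in\mathbb Z^n$ and $C=[-1,1]^n\times[0,1]$, put
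$$T(x,s)=\big(x-2sx-\langle a,x\rangle a,\ \|x\|^2-n\big).$$
The monotonicity product of $I-T$ at $(x,s)$ and $(x',s')$ equals
$$(s+s')\|x-x'\|^2+\langle a,x-x'\rangle^2+(s-s')^2\ge0.$$
The fixed points are the points $(x,0)$ with $x\in\{-1,1\}^n$ and $\langle a,x\rangle=0$. Their existence is the partition problem of [6].
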